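\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\widetilde{\beta}}

\title{Asymptotic Normality of Robust Recursive Online-Score Estimation via Exchangeability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of \cite{zx} that the recursive online-score estimator is asymptotically normal in high-dimensional robust linear regression. The obstacle is that the weights in the score are computed from all the data, so the score is not a martingale. We remove it with one elementary moment inequality, obtained by conditioning on the unordered sample. The only results quoted are Bernstein's inequality, standard facts on nets of the sphere and the martingale central limit theorem. The proof also replaces the two growth conditions $\kappa_n^{5/2}\log p=O(n/\log^2 n)$ and $\kappa_n^3=O(n)$ on the size of the selected models by the weaker condition $\kappa_n^2\log p=o(n)$.
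\end{abstract}

\noindent\textbf{\textit{Keywords:}} Exchangeability; High-dimensional inference; Martingale; Robust regression; Sure screening.

\section{Introduction}

Confidence intervals for one coefficient of a high-dimensional regression are usually built by correcting a penalized estimator. \cite{zz}, \cite{vdg} and \cite{jm} corrected the bias of the Lasso, and \cite{nl} decorrelated the score from the nuisance directions.

A second line of work processes the observations in sequence. \cite{lv} estimated nuisance quantities from past observations and standardized each new term, which yields a normal limit by a martingale argument even if the estimates never settle down. The recursive online-score estimation (ROSE) method of \cite{shi} uses this idea in generalized linear models, selecting variables from the past and evaluating a decorrelated score at the next observation.

Heavy-tailed or contaminated errors call for robust losses, which are often nonconvex. Their estimation theory was developed by \cite{loh} and \cite{mbm}, among others. \cite{zx} extended ROSE to such losses in the model
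\begin{equation}\label{model}
Y=X^T\beta_0+\eps,\qquad \beta_0\in\R^p .
\end{equation}
Their main result, Theorem 2, states that every Newton iterate for a coefficient $\beta_{0,j_0}$ is asymptotically normal after studentization.

The difficulty of that theorem is visible in one term. The score gives observation $i$ a weight $X_i^T\hat u_i$, where $\hat u_i$ is supported on at most $k$ selected variables and estimates a vector $u_i$ with an error of order $\delta_n$. The weights $X_i^Tu_i$ lead to a martingale, so one has to dispose of
\begin{equation}\label{hard}
\frac1{\sqrt n}\sum_{i=1}^n \ell'(\eps_i)X_i^T(\hat u_i-u_i),
\end{equation}
where $\ell$ is the loss. A termwise bound gives $\sqrt{nk}\,\delta_n$, which does not tend to zero. Cancellation is not evident, because $\hat u_i$ depends on the whole sample and its support can change with every $i$.

Our approach is to reveal the unordered sample at the outset. Sample averages then become constants, and the data arrive as draws without replacement. This creates a drift, but the drift is an average over the $m$ observations not yet drawn. It has order $m^{-1/2}$ and sums to order $\sqrt n$, like the martingale itself. As a result, \eqref{hard} has order $\sqrt k\,\delta_n$. The same inequality controls the slope and the curvature of the score. We also treat the decorrelation vector and the variance estimate as one smooth function of two matrices, so neither needs an expansion of its own.

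The ingredients have precedents. The decomposition into a martingale and a drift is a discrete form of the enlargement of a Brownian filtration by its endpoint \citep{ito,jy}, and martingales for sampling without replacement appear in \cite{serfling}. The closest use known to us is in \citet[Lemma 1 and Section 4]{shamir}, who bounds such a drift for stochastic gradient descent. The central limit step follows \cite{lv} and \cite{shi}, and the Newton step follows \cite{bickel}. Our contribution is the use of this decomposition for the full-sample weights of ROSE.

The nearest earlier proof is that of \cite{shi}. As we recall it, it expands the estimated decorrelation vectors and variances separately and bounds the resulting terms in turn. \cite{zx} place their proof in a supplementary file that we have not seen. We therefore make no line-by-line comparison, and we use no result from either paper.

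Section 2.1 describes the estimator, Section 2.2 states the inequality and Section 2.3 states the theorem. Section 3 concludes, and the appendix contains all proofs.

\section{Methodology}

We first fix notation. The observations $Z_i=(X_i,Y_i)$, $1\le i\le n$, are independent copies of $Z=(X,Y)$ from \eqref{model}, with $p=p_n\ge2$. The sample average is denoted by $\Pn$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. Subvectors $v_J$ and submatrices $A_{J,J}$ are padded with zeros when combined with $p$-dimensional objects. Let $e$ be the $j_0$th coordinate vector and $\cM_0$ the support of $\beta_0$. Positive constants $c,C$ do not depend on $n$ and may change between lines. With $\psi=\ell'$, put
\[
\Sigma=\E\{\psi'(\eps)XX^T\},\qquad V=\E\{\psi(\eps)^2XX^T\}.
\]

\subsection{Estimation and inference}

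Fix integers $1<s_n<n$ and $\kappa_n\ge1$. Let $k=\kappa_n+1$, and let $\cJ$ be the family of sets $J\subseteq\{1,\dots,p\}$ with $j_0\in J$ and $|J|\le k$. The procedure of \cite{zx} can be written in four steps.

\medskip
\textbf{Step 1.} From an initial estimator $\tb$, form
\[
\widehat\Sigma=\Pn\{\psi'(Y-X^T\tb)XX^T\},\qquad \widehat V=\Pn\{\psi(Y-X^T\tb)^2XX^T\}.
\]

\textbf{Step 2.} For each $i$, select at most $\kappa_n$ variables other than $j_0$. Use $Z_1,\dots,Z_{i-1}$ if $i>s_n$, and make one selection from $Z_{s_n+1},\dots,Z_n$ for all $i\le s_n$. Adding $j_0$ gives a set $J_i\in\cJ$. Write $x_i=X_{i,J_i}$.

\textbf{Step 3.} For $J\in\cJ$ and $\cM=J\setminus\{j_0\}$, define
\[
\hat\omega_J=\widehat\Sigma_{\cM,\cM}^{-1}\widehat\Sigma_{\cM,j_0},\qquad
\hat\sigma_J^2=(e-\hat\omega_J)^T\widehat V(e-\hat\omega_J),\qquad
\hat u_J=\frac{e-\hat\omega_J}{\hat\sigma_J}.
\]
With $\hat u_i=\hat u_{J_i}$, the score is
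\[
S(\beta)=\frac1n\sum_{i=1}^n(x_i^T\hat u_i)\,\psi(Y_i-x_i^T\beta).
\]

\textbf{Step 4.} Starting at $\hat\beta^{(0)}=\tb$, take Newton steps in coordinate $j_0$:
\[
\Gamma_n^{(l-1)}=-e^T\nabla S(\hat\beta^{(l-1)}),\qquad
\hat\beta^{(l)}=\hat\beta^{(l-1)}+\frac{S(\hat\beta^{(l-1)})}{\Gamma_n^{(l-1)}}\,e .
\]

In the notation of \cite{zx}, $x_i^T\hat u_i$ is $\widehat Z_{i,j_0}/\hat\sigma$. The sum labelled $\Gamma_n^{*,(l-1)}$ in their Newton formula equals $-n\Gamma_n^{(l-1)}$. The iterates are the same, but their interval and theorem require the averaged form used here. The sign has no effect on the limit law.

\subsection{A moment inequality}

Let $Z_{(1)},\dots,Z_{(n)}$ be the observations in lexicographic order, and let $\cH$ be the $\sigma$-field they generate. Every symmetric function of the sample is $\cH$-measurable. Call a nonrandom matrix-valued function $g(J,z)$ \emph{centered of size $b$} if
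\[
\E g(J,Z)=0\quad\text{and}\quad \E\|g(J,Z)\|_F^2\le b^2\qquad\text{for all }J\in\cJ .
\]

\begin{proposition}\label{key}
Let $g$ be centered of size $b$. Let $D_J$, $J\in\cJ$, be $\cH$-measurable matrices of a common compatible shape, with $\|D_J\|\le a$ for a nonrandom $a$. Then
\[
\E\Big\|\frac1{\sqrt n}\sum_{i=1}^n g(J_i,Z_i)D_{J_i}\Big\|_F\le 6ab .
\]
\end{proposition}

Thus coefficients that depend symmetrically on all the data cost only a constant factor more than nonrandom ones. The selected sets need not be stable or converge.

\subsection{Asymptotic analysis}

We work under the following conditions, whose constants do not depend on $n$.

\medskip
\textbf{Assumption 1.}

(a) $|\psi|\le L$, $|\psi'|\le L$, and $\psi'$ is $L$-Lipschitz.

(b) $\|X\|_\infty\le K$ almost surely, and $\E\exp\{(X^Tv)^2/c_0^2\}\le2$ for all unit vectors $v$.

(c) $\E\{\psi(\eps)X\}=0$, and the eigenvalues of $\Sigma$ and $V$ are at least $c_1>0$.

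\medskip
\textbf{Assumption 2.}

(a) For some $\alpha_0>1$, a set $J_i$ selected from $t$ observations contains $\cM_0$ with probability at least $1-Ct^{-\alpha_0}$.

(b) With probability tending to one, $\Delta=\tb-\beta_0$ satisfies $\|\Delta\|\le\eta_n$ and $\|\Delta_{\cM_0^c}\|_1\le k_0\|\Delta_{\cM_0}\|_1$, where $\eta_n\sqrt{\kappa_n\log p}\to0$ and $\sqrt n\,\eta_n^2\to0$.

\medskip
These conditions follow from those of \cite{zx}. Assumption 2 and the size bound in Step 2 are their 2(a,b), with the screening condition applied to each selection made. Our 1(a) follows from their bounds on three derivatives of $\ell$, and our 1(b) from their 1(c) and 2(c).

For our 1(c), we make two conventions of their model explicit. The noise has a fixed law and is independent of $X$, as in \cite{mbm}. Also $\E\psi(\eps)^2>0$, since otherwise the population variances that standardize the score are all zero. Symmetry of $\eps$ and oddness of $\psi$ now give $\E\{\psi(\eps)X\}=0$. With $h(z)=\E\psi(z+\eps)$, we have
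\[
\Sigma=h'(0)\,\E XX^T,\qquad V=\E\psi(\eps)^2\,\E XX^T,
\]
and their 1(d,e) give the eigenvalue bounds.

\begin{theorem}\label{main}
Let Assumptions 1 and 2 hold, and suppose that $s_n\to\infty$, $s_n=o(n)$ and $\kappa_n^2\log p=o(n)$. For each fixed $l\ge1$, the iterate $\hat\beta^{(l)}$ is well defined with probability tending to one, and
\[
\sqrt n\,\Gamma_n^{(l-1)}\big(\hat\beta^{(l)}_{j_0}-\beta_{0,j_0}\big)\stackrel{d}{\longrightarrow}N(0,1).
\]
\end{theorem}

Since $\kappa_n^{5/2}\log p=O(n/\log^2n)$ implies $\kappa_n^2\log p=o(n)$, Theorem \ref{main} contains Theorem 2 of \cite{zx}. In particular, the interval $\hat\beta_{j_0}^{(l)}\pm z_{\alpha/2}/(\sqrt n\,\Gamma_n^{(l-1)})$ has asymptotic coverage $1-\alpha$. As in their statement, the accuracy of $\tb$ is a hypothesis, so the landscape analysis that they use to construct $\tb$ is not needed. The initial estimator may depend on the order of the data, as it does under cross-validation with fixed folds.

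\section{Conclusion}

Conditioning on the unordered sample lets the estimated weights of robust ROSE be handled almost as if they were known in advance. One inequality then gives the value, slope and curvature of the score, and asymptotic normality follows. The argument needs neither $\kappa_n^3=O(n)$ nor boundedness of $t\psi(t)$. It therefore also admits the pseudo-Huber loss, which \cite{zx} use in simulations and which their Assumption 1(a) excludes.

\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{key}}

We bound the contribution of each of the blocks $\{1,\dots,s_n\}$ and $\{s_n+1,\dots,n\}$ by $3ab$. Let $R_i$ consist of $i$ and the later indices in its block. By Step 2, $J_i$ is a function of $(Z_t)_{t\notin R_i}$. Let $\cG_i$ be generated by these observations and $\cH$. Put $g_i=g(J_i,Z_i)$ and $\mu_i=\E(g_i\mid\cG_i)$.

For $t\in R_i$, exchanging $Z_i$ and $Z_t$ changes neither the law of the sample nor the variables that generate $\cG_i$. Hence
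\[
\mu_i=\E\Big\{\frac1{|R_i|}\sum_{t\in R_i}g(J_i,Z_t)\ \Big|\ \cG_i\Big\}.
\]
Given only $(Z_t)_{t\notin R_i}$, the terms of this average are independent and centered. Jensen's inequality therefore gives $\E\|\mu_i\|_F^2\le b^2/|R_i|$. Summing over the block,
\[
\E\Big\|\sum_i\mu_iD_{J_i}\Big\|_F\le ab\sum_{m=1}^n m^{-1/2}\le2ab\sqrt n .
\]
Within a block, $\cG_{i+1}$ is generated by $\cG_i$ and $Z_i$, and $D_{J_i}$ is $\cG_i$-measurable. So the matrices $(g_i-\mu_i)D_{J_i}$ are martingale differences, each with expected squared Frobenius norm at most $a^2b^2$. By orthogonality, their sum has expected Frobenius norm at most $ab\sqrt n$. \qed

\subsection{Sample moments}

From now on the hypotheses of Theorem \ref{main} are in force. We may assume $\eta_n\ge n^{-1/2}$, since raising $\eta_n$ to this value preserves Assumption 2(b). Put $r_n=\sqrt{k\log p/n}$ and $\delta_n=r_n+\eta_n$. The rate conditions give
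\begin{equation}\label{rates}
\sqrt k\,\delta_n\to0,\qquad \sqrt n\,\eta_n\delta_n\to0,\qquad k/\sqrt n\to0 .
\end{equation}
By Assumption 1(b), each moment of $X^Tv$ is bounded uniformly over unit vectors $v$. In particular, the eigenvalues of $\Sigma$ and $V$ lie in a fixed interval $[c_1,c_2]$. Also $\|X_J\|\le K\sqrt k$ for $J\in\cJ$.

We quote three textbook facts. The first two are in \citet[Sections 2.8, 4.2 and 4.4]{versh}, and the third is in \citet[Corollary 3.1 and the remarks after it]{hh}.
\begin{itemize}
\item[(F1)] If $W=W(Z)$ and $\E e^{|W|/C}\le2$, then $\Pr(|\Pn W-\E W|>t)\le2e^{-cnt^2}$ for $0<t\le1$, where $c$ depends only on $C$.
\item[(F2)] The unit sphere of $\R^m$ has a $1/4$-net with at most $9^m$ points. The supremum over the sphere of a seminorm, or of the absolute value of a quadratic form, is at most twice its maximum over the net.
\item[(F3)] Suppose that in a martingale difference array the conditional variances have a nonrandom row sum tending to one, and the fourth moments have a row sum tending to zero. Then the row sums of the array converge in law to $N(0,1)$.
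\end{itemize}

Define the $\cH$-measurable matrices $\overline\Sigma=\Pn\{\psi'(\eps)XX^T\}$ and $\overline V=\Pn\{\psi(\eps)^2XX^T\}$.

\begin{lemma}\label{moments}
\textup{(a)} $\max_{J\in\cJ}\{\|(\overline\Sigma-\Sigma)_{J,J}\|+\|(\overline V-V)_{J,J}\|\}=O_p(r_n)$.

\textup{(b)} With probability tending to one, $\Pn(X^Tv)^4\le C$ for all unit vectors $v$ supported on a member of $\cJ$.

\textup{(c)} $\Pn(X^T\Delta)^2=O_p(\eta_n^2)$.
\end{lemma}

\begin{proof}
Choose a net as in (F2) for every $J\in\cJ$. Together the nets have at most $(9p)^k$ points.

(a) At each net point $v$, apply (F1) to $\psi'(\eps)(X^Tv)^2$ and $\psi(\eps)^2(X^Tv)^2$, with $t$ a large multiple of $r_n$. A union bound and (F2) give the claim.

(b) For a net point $v$, let $\xi=X^Tv$ and $\lambda=1/(2c_0^2K^2k)$. Since $\xi^2\le K^2k$ and $e^x\le1+xe^x$,
\[
\E e^{\lambda\xi^4}\le1+\lambda\E\{\xi^4e^{\xi^2/(2c_0^2)}\}\le1+\lambda(2\E\xi^8)^{1/2}\le e^{C\lambda}.
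\]
By Markov's inequality, $\Pr(\Pn\xi^4>C+1)\le e^{-\lambda n}$. Moreover $(9p)^ke^{-\lambda n}\to0$, because $k^2\log p=o(n)$. Now apply (F2) to the seminorm $v\mapsto\{\Pn(X^Tv)^4\}^{1/4}$.

(c) Assumption 2(a) forces $|\cM_0|\le k$ for large $n$, so $\|\Delta\|_1^2=O_p(k\eta_n^2)$ by Assumption 2(b). By (F1) and a union bound, the entries of $\Pn XX^T-\E XX^T$ are uniformly $O_p(\sqrt{\log p/n})$. Thus
\[
\Pn(X^T\Delta)^2\le C\|\Delta\|^2+O_p(\sqrt{\log p/n})\,\|\Delta\|_1^2=O_p(\eta_n^2).\qedhere
\]
\end{proof}

\subsection{Estimated weights}

For positive definite matrices $A,B$ indexed by $J\in\cJ$, let
\[
U(A,B)=\frac{A^{-1}e}{(e^TA^{-1}BA^{-1}e)^{1/2}} .
\]
This is the unique vector $u$ such that
\begin{equation}\label{char}
Au\text{ is a positive multiple of }e,\qquad u^TBu=1 .
\end{equation}
The vector $\widehat\Sigma_{J,J}(e-\hat\omega_J)$ equals $e$ times a Schur complement of $\widehat\Sigma_{J,J}$. Hence $\hat u_J=U(\widehat\Sigma_{J,J},\widehat V_{J,J})$ whenever both matrices are positive definite. Define $u_J=U(\Sigma_{J,J},V_{J,J})$ and $u_i=u_{J_i}$. By \eqref{char},
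\begin{equation}\label{pop}
u_J^TVu_J=1,\qquad \|u_J\|\le c_1^{-1/2},\qquad \Sigma_{J,J}u_J=\gamma_Je\ \text{ with }\ \gamma_J\ge c_1c_2^{-1/2}.
\end{equation}

Let $\mathcal D$ be the open convex set of pairs of symmetric matrices with eigenvalues in $(c_1/2,2c_2)$. On $\mathcal D$, the first three derivatives of $U$, as multilinear maps for the spectral norm, are bounded independently of $|J|$. This follows from the chain rule: the $m$th derivative of inversion has norm at most $m!\|A^{-1}\|^{m+1}$, multiplication is bilinear of norm one, and $e^TA^{-1}BA^{-1}e$ stays in a fixed compact subinterval of $(0,\infty)$.

\begin{lemma}\label{weights}
All the $\hat u_J$ are well defined with probability tending to one, and $\max_{J\in\cJ}\|\hat u_J-u_J\|=O_p(\delta_n)$. If $g$ has $p$ columns and is centered of size $b$, then
\begin{equation}\label{replace}
\Big\|\frac1{\sqrt n}\sum_{i=1}^n g(J_i,Z_i)(\hat u_i-u_i)\Big\|=O_p(b\delta_n).
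\end{equation}
\end{lemma}

If $\tb$ is a symmetric function of the sample, then so is $\hat u_J-u_J$, and \eqref{replace} follows from the first assertion and Proposition \ref{key} by truncation. The second half of the proof serves only to allow an arbitrary $\tb$. It moves $\tb$ outside the sum, as in the usual bound on the Rademacher complexity of a kernel class \citep{bm}.

\begin{proof}
\emph{The uniform bound.} For $d=(d_1,d_2)\in\R^n\times\R^n$, define
\[
T_J(d_m)=\frac1{\sqrt n}\sum_{t=1}^n d_{m,t}X_{(t),J}X_{(t),J}^T,\qquad
F_J(d)=U\big(\overline\Sigma_{J,J}+T_J(d_1),\ \overline V_{J,J}+T_J(d_2)\big).
\]
The function $F_J$ is determined by $\cH$. The two arguments of $U$ equal $\widehat\Sigma_{J,J}$ and $\widehat V_{J,J}$ at the point $\hat d$ given by
\[
\hat d_{1,t}=\frac{\psi'(\eps_{(t)}-X_{(t)}^T\Delta)-\psi'(\eps_{(t)})}{\sqrt n},\qquad
\hat d_{2,t}=\frac{\psi(\eps_{(t)}-X_{(t)}^T\Delta)^2-\psi(\eps_{(t)})^2}{\sqrt n}.
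\]
This point does not depend on $J$. Since $\psi'$ and $\psi^2$ are Lipschitz, Lemma \ref{moments}(c) gives $\|\hat d\|=O_p(\eta_n)$.

Let $\mathcal E\in\cH$ be the event that the maximum in Lemma \ref{moments}(a) is at most $Cr_n$ and the bound in Lemma \ref{moments}(b) holds. A large $C$ makes $\liminf\Pr(\mathcal E)$ as close to one as we wish, so it suffices to work on $\mathcal E$. There the Cauchy--Schwarz inequality gives
\[
|v^TT_J(d_m)v|\le\|d_m\|\{\Pn(X^Tv)^4\}^{1/2}\le C\|d_m\|
\]
for unit vectors $v$ supported on $J$. So there is a constant $\rho>0$ such that, for large $n$ and $\|d\|<\rho$, the argument of $U$ stays in $\mathcal D$ and the first three derivatives of every $F_J$ are bounded by $C$. Also $\|F_J(0)-u_J\|\le Cr_n$. We have $\|\hat d\|<\rho$ with probability tending to one, and then
\[
\hat u_J=F_J(\hat d),\qquad \|\hat u_J-u_J\|\le C(r_n+\|\hat d\|)\qquad\text{for all }J\in\cJ .
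\]

\emph{The sum.} On the same event, Taylor's formula gives
\begin{equation}\label{taylor}
\hat u_J-u_J=D_{J,0}+D_{J,1}\hat d+D_{J,2}(\hat d\otimes\hat d)+O(\|\hat d\|^3),
\end{equation}
uniformly in $J$. The coefficient matrices, set to zero off $\mathcal E$, are $\cH$-measurable. They satisfy
\[
\|D_{J,0}\|\le Cr_n,\qquad \|D_{J,1}\|\le C,\qquad \|D_{J,2}\|\le C\sqrt k .
\]
Only the last bound needs an argument. For a unit vector $v$, we have $\|v^TD_{J,2}\|=\|H\|_F/2$, where $H$ is the Hessian of $v^TF_J$ at zero and $\|H\|\le C$. Let $w=F_J(0)$. By \eqref{char}, $F_J$ is constant near zero on the subspace
\[
\{d:\ T_J(d_1)w=0,\ w^TT_J(d_2)w=0\},
\]
which has codimension at most $k+1$. The quadratic form of $H$ vanishes on this subspace, so $H$ has at most $k+1$ eigenvalues of each sign. Hence $\|H\|_F\le C\sqrt k$.

Insert \eqref{taylor} into the sum in \eqref{replace}. The factors $\hat d$ and $\hat d\otimes\hat d$ come outside the sum, and Proposition \ref{key} applies to each of the three coefficients. The remainder is bounded termwise, using $\E\|g(J_i,Z_i)\|_F\le b$, which holds because $J_i$ is independent of $Z_i$. The total is
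\[
b\cdot O_p\big(r_n+\eta_n+\sqrt k\,\eta_n^2+\sqrt n\,\eta_n^3\big),
\]
which is $O_p(b\delta_n)$ by \eqref{rates}.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

The probability that some $J_i$ fails to contain $\cM_0$ is at most $C\sum_{t\ge s_n}t^{-\alpha_0}+C(n-s_n)^{-\alpha_0}$, which tends to zero. Outside that event, $S(\beta_0+v)$ coincides for all $v\in\R^p$ with
\[
S_0(v)=\frac1n\sum_{i=1}^n(x_i^T\hat u_i)\,\psi(\eps_i-x_i^Tv).
\]
It therefore suffices to study $S_0$. Orders of vectors below refer to the Euclidean norm.

\medskip
\emph{Value.} The function $\psi(\eps)X_J^T$ is centered of size $C\sqrt k$. By Lemma \ref{weights},
\[
\sqrt n\,S_0(0)=\frac1{\sqrt n}\sum_{i=1}^n\zeta_i+O_p(\sqrt k\,\delta_n),\qquad \zeta_i=\psi(\eps_i)x_i^Tu_i .
\]
By Assumption 1 and \eqref{pop}, the $\zeta_i$ with $i>s_n$ are martingale differences for the natural filtration of the data, with conditional variance one and bounded fourth moments. Given $Z_{s_n+1},\dots,Z_n$, the $\zeta_i$ with $i\le s_n$ are independent and centered with variance one, so their contribution has second moment $s_n/n\to0$. Now (F3) and \eqref{rates} give
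\begin{equation}\label{value}
\sqrt n\,S_0(0)\stackrel{d}{\longrightarrow}N(0,1).
\end{equation}

\emph{Slope.} The function $g(J,Z)=\psi'(\eps)X_JX_J^T-\Sigma_{J,J}$ is centered of size $Ck$, and $g(J,Z)u_J$ is centered of size $C\sqrt k$. Write $g_i=g(J_i,Z_i)$ and $\bar\gamma=n^{-1}\sum_i\gamma_{J_i}$. By \eqref{pop}, $\bar\gamma\ge c$ and
\[
-\nabla S_0(0)-\bar\gamma e=\frac1n\sum_{i=1}^n\Sigma_{J_i,J_i}(\hat u_i-u_i)+\frac1n\sum_{i=1}^ng_iu_i+\frac1n\sum_{i=1}^ng_i(\hat u_i-u_i).
\]
The first term is $O_p(\delta_n)$ by the uniform bound in Lemma \ref{weights}. The second is $O_p(\sqrt{k/n})$ by Proposition \ref{key} with $D_J=1$. The third is $O_p(k\delta_n/\sqrt n)$ by \eqref{replace}. Therefore
\begin{equation}\label{slope}
\nabla S_0(0)=-\bar\gamma e+O_p(\delta_n).
\end{equation}

\emph{Curvature.} Let $q(J,Z)=(1+|X^Tu_J|)X_JX_J^T$ and $Q=n^{-1}\sum_iq(J_i,Z_i)$. By Assumption 1(b), $\|\E q(J,Z)\|\le C$ for every $J$, and $q(J,Z)-\E q(J,Z)$ is centered of size $Ck$. Proposition \ref{key} with $D_J=I$ gives $\|Q\|\le C+O_p(k/\sqrt n)=O_p(1)$. Moreover $\max_i|x_i^T(\hat u_i-u_i)|=O_p(\sqrt k\,\delta_n)=o_p(1)$. So with probability tending to one, for all $v$ and all unit vectors $w$,
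\begin{equation}\label{curv}
|w^T\{\nabla S_0(v)-\nabla S_0(0)\}|\le\frac Ln\sum_{i=1}^n(1+|x_i^Tu_i|)\,|x_i^Tv|\,|x_i^Tw|\le L\|Q\|\,\|v\|,
\end{equation}
where the last step is the Cauchy--Schwarz inequality.

\medskip
\emph{Newton iteration.} Let $v=\hat\beta^{(l-1)}-\beta_0$ and suppose that $\|v\|=O_p(\eta_n)$, as is true for $l=1$. By \eqref{slope} and \eqref{curv}, $\nabla S_0=-\bar\gamma e+O_p(\delta_n)$ uniformly on the segment from $0$ to $v$. Consequently
\[
\Gamma_n^{(l-1)}=\bar\gamma+O_p(\delta_n),\qquad S_0(v)=S_0(0)-\bar\gamma v_{j_0}+O_p(\eta_n\delta_n).
\]
In particular, $\Gamma_n^{(l-1)}\ge c$ with probability tending to one. The next iterate is then defined, and
\[
\sqrt n\,\Gamma_n^{(l-1)}\big(\hat\beta^{(l)}_{j_0}-\beta_{0,j_0}\big)=\sqrt n\,\big\{\Gamma_n^{(l-1)}v_{j_0}+S_0(v)\big\}=\sqrt n\,S_0(0)+O_p(\sqrt n\,\eta_n\delta_n).
\]
By \eqref{rates} and \eqref{value}, this converges in law to $N(0,1)$. It also shows that $\hat\beta_{j_0}^{(l)}-\beta_{0,j_0}=O_p(n^{-1/2})$. The other coordinates have not moved, so $\|\hat\beta^{(l)}-\beta_0\|=O_p(\eta_n)$, and the theorem follows by induction on $l$. \qed

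\end{document}
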